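\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\pp}{\mathbf{p}}

\begin{document}

\title[Optimal Execution with Multifractal Market Impact]
{Optimal Execution with Multifractal Market Impact:
Scaling Limits and a Freezing Transition to Block Trades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 91G80; Secondary 93E20, 60J80, 60G57}
\keywords{Optimal execution, market impact, liquidity uncertainty,
multiplicative cascade, branching random walk, freezing transition}

\begin{abstract}
We consider the discrete-time execution problem of Ishitani and Kato with a
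strictly convex power impact function. We multiply an i.i.d.\ impact noise,
bounded away from zero and infinity, by a dyadic Mandelbrot cascade. The
cascade weights are atomless, have moments of all real orders, and are observed
as they come into force. We find the exact size of impact at which the problem
with $2^N$ periods has a nondegenerate limit. At this size we prove that the
value functions converge, for general monotone utilities and every strength of
the cascade. Up to an explicit threshold, the limit is a problem of continuous
trading on a singular random clock. Beyond the threshold, the limit consists of
block trades in instantaneous bursts of liquidity. The bursts arrive according
to a Cox process, and we construct their law. Under the normalization used for
i.i.d.\ noise, market impact disappears in the limit.
\end{abstract}

\maketitle

\section{Introduction}

A trader who liquidates a large position moves the price against herself.
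This market impact (MI) is the main ingredient of the theory of optimal
execution \cite{AC,BL}. Since actual orders are discrete, one wants to know
which continuous-time models arise as limits of discrete trading. Kato
\cite{Kato} derived such a limit for deterministic convex MI. Ishitani and Kato
\cite{IK} multiplied the MI of each period by a random coefficient and asked how
this uncertainty appears in the limit. For i.i.d.\ coefficients, under suitable
conditions, the cumulated noise becomes a subordinator. The trader then sells at
a finite speed and her MI is an integral against that subordinator. Properties
of this model are studied in \cite{IK2}.

Measured liquidity is far from independent in time. It has long memory
\cite{LF,BFL}, so a trader can forecast it and choose when to sell. Execution
with stochastic liquidity has been studied in discrete time \cite{AKU}, for
impact coefficients that are ordinary continuous-time processes
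\cite{Almgren,AJK}, and for coefficients that mean-revert on one fast time scale
\cite{FJS}. Here we treat a coefficient that fluctuates equally on all scales,
from a single trade to the whole horizon. We use the simplest model of this
kind, a multiplicative cascade, which has long served as a model of volatility
and trading time \cite{MFC}. We assume that MI is a power $p>1$ of the order size
and that the trader observes the cascade factors currently in force.

We determine the continuous-time limit for every strength of the cascade. The
answer differs from that of \cite{IK} in three ways.

\begin{itemize}
\item[(i)] The cumulated noise does not govern the limit. Even when it converges
to a nondegenerate process, the value function converges to that of a market
without MI. A nondegenerate problem requires MI to be amplified by an explicit
power of the number of periods, with a logarithmic correction at and above a
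threshold (Theorem \ref{th_scale}).
\item[(ii)] Up to the threshold, the limit is Kato's problem run on a singular
continuous clock. The clock is built from the power $-1/(p-1)$ of the cascade
weights (Theorem \ref{th_main}(i)).
\item[(iii)] Beyond the threshold, continuous trading disappears, although MI
is strictly convex. Nearly all proceeds come from a bounded number of orders
(Theorem \ref{th_where}). The limit is a problem of block trading in bursts of
liquidity that arrive at the times of a Cox process
(Theorem \ref{th_main}(ii)).
\end{itemize}

Trading opportunities at Poisson-type times are postulated in \cite{BayL,HMP}.
In (iii) they are derived from a model in which trading is always allowed.

The transition is the freezing transition of Derrida and Spohn \cite{DS}, and we
rely on its rigorous theory. Cascade measures below and at the critical point
are treated in \cite{KP,AS,BKNSW}. Above it, the minimum, the extremal process,
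its genealogy and the atomic limit measure were obtained in
\cite{Aidekon,Madaule,Mallein,BRV}. These results describe the cascade as seen
after the horizon. An execution problem also depends on what is known when each
order is placed. Each atom of the limit measure comes from many periods, and the
trader must act in the earlier ones without knowing the later ones. Our main
task is to carry this information to the limit. We do so by finding the law of
the ancestry of the first liquid period, and by deducing an expansion of the
Bellman operator that is uniform in the continuation value.

Section \ref{sec_model} describes the model and states the results. Section
\ref{sec_proof} gives the proofs, and Section \ref{sec_end} contains some
closing comments.

\section{The Model and Main Results}\label{sec_model}

The market is that of \cite{IK}, with horizon $1$. Let $B$ be a Brownian motion,
and let $b,\sigma:\mathbb R\to\mathbb R$ be bounded and Lipschitz. Fix
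$\Phi_0>0$ and put $D=\mathbb R\times[0,\Phi_0]\times[0,\infty)$. Let
$\mathcal C$ be the set of non-negative, non-decreasing, continuous functions
on $D$ of polynomial growth. The trader starts with cash $w$ and $\varphi$
shares, and the initial price is $s$. At time $l/n$, $l=0,\dots,n-1$, she sells
$\psi_l$ shares. The log price $X$ falls by $c^n_lg_n(\psi_l)$, and she is paid
the price after the fall. Between trades, $dX_t=\sigma(X_t)dB_t+b(X_t)dt$. If
$s=0$, the price stays at zero. We take
\[
g_n(\psi)=\kappa_n n^{p-1}\psi^p,\qquad p>1,\quad \kappa_n>0,\qquad
q=\frac1{p-1}.
\]
The normalization of \cite{Kato,IK} corresponds to a constant $\kappa_n$.

We regard the dyadic intervals $v=[t_v,t_v+2^{-|v|})\subset[0,1)$ as the
vertices of a binary tree, with generation $|v|$. To those with $|v|\ge1$ we
attach copies $M_v$ and $\eta_v$ of two random variables $M$ and $\eta$. All
these copies and $B$ are independent. We assume the following throughout.
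\begin{itemize}
\item[{[M1]}] $M$ is positive and has no atoms, $\E[M]=1$, and
$\E[M^\theta]<\infty$ for all $\theta\in\mathbb R$.
\item[{[M2]}] $\E[\eta]=1$ and $0<\eta_*\le\eta\le\eta^*<\infty$ for some
constants $\eta_*,\eta^*$.
\end{itemize}
From now on $n=2^N$. The noise in the period $v=[l/n,(l+1)/n)$ is
\[
c^n_l=\eta_v\prod_{v'\supseteq v,\ |v'|\ge1}M_{v'} .
\]
Let $\mathcal F_t$ be generated by $(B_r)_{r\le t}$, the $M_v$ with $t_v\le t$,
the $\eta_v$ with $t_v<t$, and the null sets. Thus the product is the forecast
$\E[c^n_l\mid\mathcal F_{l/n}]$, and $\eta_v$ is an unpredictable error as in
\cite{IK}. A strategy is admissible if each $\psi_l\ge0$ is
$\mathcal F_{l/n}$-measurable and $\sum_l\psi_l\le\varphi$. For
$u\in\mathcal C$ we define
\[
V^n=V^n(w,\varphi,s;u)=\sup\E[u(W_1,\varphi_1,S_1)],
\]
where $W_1,\varphi_1,S_1$ are the terminal cash, holdings and price.

Define the \emph{liquidity} of period $l$ and the liquidity clock by
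\[
\lambda_l=\big(\kappa_nn^{p-1}\E[c^n_l\mid\mathcal F_{l/n}]\big)^{-q},\qquad
\Lambda^n_t=\sum_{l:\,l/n\le t}\lambda_l .
\]
The MI of a sale $\psi$ is then $\eta_v\lambda_l(\psi/\lambda_l)^p$. This power
of the impact coefficient is familiar from liquidation with power costs; see
\cite{AJK}.

Put $\chi(\theta)=\log(2\E[M^{-\theta}])$. By [M1],
$\theta\chi'(\theta)-\chi(\theta)$ increases strictly from $-\log2$ to $\infty$
on $(0,\infty)$. Let $\theta_c$ be its zero. The phase is determined by
\[
\beta=q/\theta_c ,
\]
and the critical size of MI is
\begin{equation}\label{kappa}
\kappa_n^*=
\begin{cases}
\E[M^{-q}]^{N/q}&(\beta<1),\\
\E[M^{-q}]^{N/q}\,N^{-1/(2q)}&(\beta=1),\\
n^{-1/q}\,e^{N\chi(\theta_c)/\theta_c}\,N^{-3/(2\theta_c)}&(\beta>1).
\end{cases}
\end{equation}
By Jensen's inequality, $\kappa^*_n$ grows at least like a positive power of $n$
in all three cases.

Let $\xi=\theta_c\log M+\chi(\theta_c)$, define $\xi_v$ in the same way, and put
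$U(v)=\sum_{v'\supseteq v,\,|v'|\ge1}\xi_{v'}$. Then $2\E[e^{-\xi}]=1$ and
$\E[\xi e^{-\xi}]=0$, so $U$ is a branching random walk in the boundary case.
We use the following known facts.
\begin{itemize}
\item[(K1)] Let $\beta\le1$ and $\kappa_n=\kappa\kappa_n^*$ with $\kappa>0$.
Then $\Lambda^n$ converges uniformly in probability to a continuous, strictly
increasing, singular process $\Lambda$ with $\Lambda_0=0$
\cite{KP,AS,BRV,BKNSW}.
\item[(K2)] Almost surely $\min_{|v|=k}U(v)\to\infty$. The processes
\[
Z^k_t=\sum_{|v|=k,\ t_v\le t}U(v)^+e^{-U(v)}
\]
converge uniformly in probability to a continuous, strictly increasing process
$Z$ with $Z_0=0$, the critical cascade \cite{BK,AS,BKNSW}.
\item[(K3)] For each $\beta'>1$, the variables
$N^{3\beta'/2}\sum_{|v|=N}e^{-\beta'U(v)}$ are tight in $(0,\infty)$
\cite{Aidekon,Madaule}.
\end{itemize}

\medskip\noindent\textbf{The limit problem for $\beta\le1$.}
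Let $V^{\rm c}$ be the supremum of $\E[u(W_1,\varphi_1,S_1)]$ over bounded,
non-negative, $(\mathcal F_t)$-progressive processes $\zeta$ with
$\int_0^1\zeta_td\Lambda_t\le\varphi$, subject to $S=e^X$ and
\begin{equation}\label{cont}
\begin{gathered}
dW_t=\zeta_tS_t\,d\Lambda_t,\qquad d\varphi_t=-\zeta_t\,d\Lambda_t,\\
dX_t=\sigma(X_t)dB_t+b(X_t)dt-\zeta_t^p\,d\Lambda_t .
\end{gathered}
\end{equation}

\medskip\noindent\textbf{The limit problem for $\beta>1$.}
We first construct the law of a burst. Let $(T_i)$ be the random walk with step
law $2\E[e^{-\xi};\xi\in\cdot\,]$, started at $0$ unless stated otherwise. Its
steps have mean zero and a variance $\sigma_*^2$. Put
$c_*=\sqrt{2/\pi}\,\sigma_*^{-3}$. Let $R_\pm$ be the renewal function of the
strict descending ladder heights of $\pm T$, scaled so that $R_\pm(x)/x\to1$ as
$x\to\infty$. It is non-decreasing, and harmonic for $\pm T$ killed below zero
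\cite{Tanaka}. Hence, for $L>0$, the formulas
\begin{multline}\label{nL}
\nn_L[F(x_0,\dots,x_j)]\\
=c_*\int_{-L}^0e^x\,\E\Big[F(x-T_0,\dots,x-T_j)\,R_-(x-T_j+L);\
\min_{i\le j}(x-T_i)\ge-L\Big]dx
\end{multline}
define a finite measure on sequences $(x_i)_{i\ge0}$.

We extend $\nn_L$ to a measure on trees. Choose intervals of integers
$\{0\}=J_0\subset J_1\subset\cdots$, where $J_{i-1}$ is the left or the right
half of $J_i$ according to independent fair coins. Repeated halving gives a
binary tree whose leaves are the integers. Give $J_i$ the \emph{height} $x_i$.
Give every other vertex the height of its parent plus an independent copy of
$\xi$. Let $H_l$ be the height of leaf $l$, and call this leaf \emph{open} if
$H_l\le0$. The measures $\nn_L$ increase with $L$ to a measure $\nn$. Put
\[
\mathcal E=\{0\text{ is the leftmost open leaf}\},\qquad
\rho=\nn(\mathcal E),\qquad \pp=\rho^{-1}\nn(\,\cdot\cap\mathcal E).
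\]
Proposition \ref{pr_first} shows that $0<\rho<\infty$, and that $\pp$-a.s.\ only
finitely many leaves are open. Both $\rho$ and $\pp$ depend only on the law of
$M$.

Fix $\kappa,\varepsilon>0$. A \emph{burst} is a tree with law $\pp$ together with
independent copies $\eta_0,\eta_1,\dots$ of $\eta$. It is played in rounds
$l=0,1,\dots$, which take no time. In round $l$ the trader knows the ancestors of
the leaves $0,\dots,l$ (including these leaves), their heights, and
$\eta_0,\dots,\eta_{l-1}$. She may sell only if leaf $l$ is open. A sale $\psi$
then lowers the log price by
\[
\eta_l\lambda(\psi/\lambda)^p,\qquad \lambda=\varepsilon e^{-\beta H_l},
\]
and she is paid the price after the fall.

Let $e_1<e_2<\cdots$ be a Poisson process of rate
\[
\rho_\varepsilon=\rho\,\kappa^{-\theta_c}\varepsilon^{-1/\beta},
\]
marked with i.i.d.\ bursts and independent of $\mathcal F_1$. If $e_m\le Z_1$,
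the $m$th burst is played at time $\tau_m=\inf\{t:Z_t\ge e_m\}$. Between bursts
there is no trading and $X$ follows its SDE. The sales $\psi_{m,l}\ge0$ add up to
at most $\varphi$. For every $t$, the variable $\psi_{m,l}1_{\{\tau_m\le t\}}$
must be measurable with respect to $\mathcal F_t$, $e_1,\dots,e_m$, and what the
bursts have revealed before the decision in round $l$ of burst $m$. Let
$V^{{\rm b},\varepsilon}$ be the value of this problem. The cutoff $\varepsilon$
is the smallest liquidity that the trader uses. It plays the role that the bound
on $\zeta$ plays in \eqref{cont}.

Our main result is the following convergence theorem.

\begin{theorem}\label{th_main}
Assume {\rm[M1]} and {\rm[M2]}, and let $\kappa_n=\kappa\kappa_n^*$ with
$\kappa>0$. For all $(w,\varphi,s)\in D$ and $u\in\mathcal C$, the following
hold as $n=2^N\to\infty$.
\begin{itemize}
\item[(i)] If $\beta\le1$, then $V^n\to V^{\rm c}$.
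\item[(ii)] If $\beta>1$, then $V^{{\rm b},\varepsilon}$ increases to a finite
limit $V^{\rm b}$ as $\varepsilon\downarrow0$, and $V^n\to V^{\rm b}$.
\end{itemize}
\end{theorem}

The size \eqref{kappa}, including its logarithmic factor, is sharp. Let
$V^{\rm free}$ be the value of \eqref{cont} with $\Lambda_t=t$ and with the term
$\zeta^p_td\Lambda_t$ deleted. Let $V^{\rm hold}$ be the expected utility of not
trading.

\begin{theorem}\label{th_scale}
Assume {\rm[M1]} and {\rm[M2]}. For all $(w,\varphi,s)\in D$ and
$u\in\mathcal C$,
\[
V^n\to V^{\rm free}\ \text{ if }\ \kappa_n/\kappa_n^*\to0,\qquad
V^n\to V^{\rm hold}\ \text{ if }\ \kappa_n/\kappa_n^*\to\infty .
\]
In particular $V^n\to V^{\rm free}$ when $\kappa_n$ is constant. If
$u(w,\varphi,s)=w$, $b=-\sigma^2/2$ and $\varphi s>0$, then the limits in Theorem
\ref{th_main} lie strictly between $V^{\rm hold}=w$ and
$V^{\rm free}=w+\varphi s$.
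\end{theorem}

The transition can also be seen in the discrete strategies. For a possibly
random set $I$ of periods, let $\mathcal W_n(I)$ be the proceeds earned in $I$.
Let $I_n(m)$ be the set of all periods other than the $\lceil m\rceil$ most
liquid ones.

\begin{theorem}\label{th_where}
Under the assumptions of Theorem \ref{th_main}, take any sequence of admissible
strategies and any $\delta>0$.
\begin{itemize}
\item[(i)] Let $\beta\le1$ and $d=(\chi(q)-q\chi'(q))/\log2\in[0,1)$. Then
\[
\max_l\mathcal W_n(\{l\}),\qquad \max_{|I|\le n^{d-\delta}}\mathcal W_n(I),
\qquad \mathcal W_n(I_n(n^{d+\delta}))
\]
all tend to zero in probability.
\item[(ii)] If $\beta>1$, then
$\lim_{m\to\infty}\sup_nP(\mathcal W_n(I_n(m))>\delta)=0$.
\end{itemize}
\end{theorem}

\begin{remark}
Let $\log M$ be normal with variance $\gamma^2\log2$. The logarithms of the
forecasts for two periods then have covariance $\gamma^2\log(1/r)$, where $r$ is
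the length of the smallest dyadic interval containing both. We find
$\beta=\gamma/(\sqrt2(p-1))$, $d=1-\beta^2$ for $\beta\le1$, and
\[
\kappa_n^*=
\begin{cases}
n^{\gamma^2p/(2(p-1))}&(\beta<1),\\
n^{p(p-1)}(\log_2n)^{-(p-1)/2}&(\beta=1),\\
n^{\gamma^2/2+\sqrt2\gamma-(p-1)}(\log_2n)^{-3\gamma/(2\sqrt2)}&(\beta>1).
\end{cases}
\]
Thus arbitrarily weak multifractality leads to block trades if $p$ is close
enough to $1$.

For $\eta\equiv1$ and $\gamma^2<2$, the cumulated noise
$n^{-1}\sum_{l/n\le t}c^n_l$ converges to a continuous, strictly increasing
process \cite{KP}. With constant $\kappa_n$, conditions [A] and [B2] of \cite{IK}
then hold, and yet MI vanishes in the limit. For $p=3/2$ and $1/2<\gamma^2<2$,
the cumulated noise has a continuous limit while trading at the critical size is
by blocks. In \cite{IK} the situation is the reverse: the noise has jumps and
trading is continuous.
\end{remark}

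\begin{remark}
The proof of Theorem \ref{th_main}(i) uses the cascade only through (K1). It
applies to any adapted forecasts, independent of $B$ and the errors $\eta_v$,
whose liquidity clocks converge uniformly in probability to a continuous,
strictly increasing process starting at zero.
\end{remark}

\begin{remark}
The barrier method of Section \ref{sub_first} is that of A\"id\'ekon
\cite{Aidekon}, whose estimates we quote. We apply it to the leftmost open leaf
in place of the lowest leaf, because the leftmost one is a stopping time for the
trader. The increasing limit of the measures \eqref{nL} is a random walk analogue
of the $\sigma$-finite penalization measures of \cite{NRY}. Lemma \ref{lem_stab}
is a variant of Lemma 3.3 in \cite{IK}.
\end{remark}

\section{Proofs}\label{sec_proof}

The letter $C$ denotes constants that may change from line to line. We use
backward induction freely in discrete-time problems with finitely many steps
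\cite{BS}. It shows in particular that additional information does not change
the value if it is conditionally independent of the noise that remains to act on
the state.

\subsection{Preliminaries}

If $s=0$, all the values equal $u(w,\varphi,0)$. So we assume $s>0$, and after a
translation of $u$ we assume $w=0$. Let $(\mathcal G_t)$ be the Brownian
filtration enlarged at time $0$ by all the other sources of randomness.

In each of our models a strategy defines a \emph{schedule} $(\Theta,G,\Pi)$ of
non-decreasing, right-continuous, $(\mathcal G_t)$-adapted processes that vanish
at $0-$. Here $\Theta_t$ is the volume sold up to time $t$, and $G_t$ is the
cumulated MI. The process $\Pi$ is the volume sold, with each sale weighted by
the value of $e^{-G}$ just after it. Thus $\Pi_1\le\Theta_1\le\Phi_0$. Write
$X=\log s+Y-G$, where $dY=\sigma(X)dB+b(X)dt$ and $Y_0=0$. Then
\begin{equation}\label{outcome}
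(W_1,\varphi_1,S_1)=\Big(s\int_{[0,1]}e^{Y_t}d\Pi_t,\ \varphi-\Theta_1,\
se^{Y_1-G_1}\Big).
\end{equation}
Since $b$ and $\sigma$ are bounded, $Y^*=\sup_t|Y_t|$ has all exponential
moments, uniformly over schedules. Hence $W_1$ and $S_1$ are uniformly bounded in
every $L^m$. By truncation and uniform approximation, it suffices to prove the
convergence statements when
\begin{equation}\label{red}
0\le u\le1,\qquad u\text{ is Lipschitz},\qquad
u(w,\varphi,s)=u(w\wedge r_0,\varphi,s\wedge r_0)
\end{equation}
for some $r_0$, with $u$ still non-decreasing. We assume this unless stated
otherwise.

\begin{lemma}\label{lem_stab}
Consider two sequences of schedules, and put
$\Delta_t=|\Theta_t-\Theta'_t|+|G_t-G'_t|+|\Pi_t-\Pi'_t|$. If
$\Delta_1+\int_0^1\Delta_tdt\to0$ in probability, then the difference of the
expected utilities tends to zero.
\end{lemma}

\begin{proof}
The coefficients of $Y$ and $Y'$ differ by at most
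$C(|Y_t-Y'_t|+\Delta_t\wedge1)$. The inequalities of Doob and Gronwall give
\[
\E\Big[\sup_t|Y_t-Y'_t|^2\Big]\le C\,\E\int_0^1(\Delta_t\wedge1)^2dt\to0.
\]
For $f\in C^1[0,1]$, integration by parts gives
\[
\Big|\int_{[0,1]}f\,d(\Pi-\Pi')\Big|\le|f(1)|\Delta_1
+\|f'\|_\infty\int_0^1\Delta_tdt .
\]
The laws of $e^Y$ are tight in $C[0,1]$, and a compact subset of $C[0,1]$ has
arbitrarily fine finite nets of $C^1$ functions. Since
$\Pi_1,\Pi_1'\le\Phi_0$, we obtain $\int e^Yd(\Pi-\Pi')\to0$ in probability. The
assertion follows from \eqref{outcome} and \eqref{red}.
\end{proof}

\begin{lemma}\label{lem_del}
In the discrete model, for every strategy, every set $I$ of periods and every
$\bar\zeta>0$,
\begin{equation}\label{del}
\mathcal W_n(I)\le se^{Y^*}\Big(\eta_*^{-1}\bar\zeta^{1-p}
+\bar\zeta\sum_{l\in I:\ \psi_l\le\bar\zeta\lambda_l}\lambda_l\Big).
\end{equation}
If $\{l\in I\}\in\mathcal F_{l/n}$ for each $l$, then cancelling the sales in $I$
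lowers the expected utility by at most $C\,\E[1\wedge\mathcal W_n(I)]$.
\end{lemma}

\begin{proof}
Let $\Delta G_l$ be the jump of $G$ at $l/n$. If $\psi_l>\bar\zeta\lambda_l$,
then $\Delta G_l\ge\eta_*\bar\zeta^{p-1}\psi_l$. Moreover
$\sum_le^{-G_{l/n}}\Delta G_l\le\int_0^\infty e^{-x}dx=1$. This proves
\eqref{del}. By the comparison theorem for SDEs
\cite[Proposition 5.2.18]{KS}, applied period by period, cancelling sales can
only raise the price. Hence the remaining sales earn at least as much as before,
and $\varphi_1$ and $S_1$ do not decrease.
\end{proof}

\subsection{Proof of Theorem \ref{th_main}(i)}

The idea is to read both problems on the liquidity clock, where each trader can
copy the other with a small delay. For a measurable
$f:\mathbb R\to[0,\bar\zeta]$ that vanishes on $(-\infty,0)$ and satisfies
$\int f\le\varphi$, put
\[
\Gamma[f](a)=\Big(\int_0^af,\ \int_0^af^p,\
\int_0^af(r)e^{-\int_0^rf^p}dr\Big).
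\]
With a constant depending on $\bar\zeta$, we have
\begin{equation}\label{Gamma}
|\Gamma[f](a)-\Gamma[\tilde f](\tilde a)|\le
C\big(|a-\tilde a|+\|f-\tilde f\|_{L^1}\big).
\end{equation}
The continuous-time strategy $\zeta_t=f(\Lambda_t)$ has the schedule
$\Gamma[f](\Lambda_t)$.

Consider discrete strategies with $\psi_l\le\bar\zeta\lambda_l$. Let $f_n$ equal
$\psi_l/\lambda_l$ on the cell
$K_l=(\Lambda^n_{l/n}-\lambda_l,\Lambda^n_{l/n}]$, and zero outside the cells.
The process $G_t-\int_0^{\Lambda^n_t}f_n^p$ is the sum of the martingale
differences $(\eta_v-1)\psi_l(\psi_l/\lambda_l)^{p-1}$. Its supremum has second
moment at most $C\,\E[\max_l\psi_l]$. This tends to zero, because
$\max_l\lambda_l\to0$ in probability by (K1). The variation of $\int f_n^p$ over
one cell is at most $C\max_l\psi_l$. Therefore
\begin{equation}\label{sched}
\sup_t|(\Theta_t,G_t,\Pi_t)-\Gamma[f_n](\Lambda^n_t)|\to0
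\quad\text{in probability.}
\end{equation}
Choose $\delta_n\downarrow0$ so that
$\Omega_n=\{\sup_t|\Lambda^n_t-\Lambda_t|\le\delta_n\}$ has probability tending
to one.

\emph{Upper bound.} Apply Lemma \ref{lem_del} with
$I=\{l:\psi_l>\bar\zeta\lambda_l\}$. It shows that imposing
$\psi_l\le\bar\zeta\lambda_l$ costs at most $C\bar\zeta^{1-p}$, with $C$
independent of $n$ and $\bar\zeta$. Given such strategies, put
\[
\zeta_t=f_n(\Lambda_t-\delta_n)1_{\{\Lambda_t-\delta_n\le\Lambda^n_t\}} .
\]
This involves only the $\psi_l$ with $l/n\le t$, and
$\int\zeta\,d\Lambda\le\int f_n\le\varphi$. So $\zeta$ is admissible. On
$\Omega_n$ its schedule is $\Gamma[f_n](\Lambda_t-\delta_n)$. By \eqref{Gamma},
\eqref{sched} and Lemma \ref{lem_stab},
$\limsup V^n\le V^{\rm c}+C\bar\zeta^{1-p}$. Now let $\bar\zeta\to\infty$.

\emph{Lower bound.} Take an admissible $\zeta\le\bar\zeta$. Put
$f(a)=\zeta_{\Lambda^{-1}(a)}$ on $[0,\Lambda_1]$, $f=0$ elsewhere, and
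\[
\psi_l=1_{\{\Lambda^n_{l/n}-\delta_n\le\Lambda_{l/n}\}}
\int_{K_l}f(a-\delta_n)\,da .
\]
This strategy is admissible and $\psi_l\le\bar\zeta\lambda_l$. On $\Omega_n$, the
function $f_n$ is obtained by averaging $f(\cdot-\delta_n)$ over the cells. In
probability, the mesh tends to zero and $\Lambda^n_1\to\Lambda_1$. Hence
$\|f_n-f\|_{L^1}\to0$ in probability. By \eqref{Gamma}, \eqref{sched} and Lemma
\ref{lem_stab}, $\liminf V^n\ge V^{\rm c}$. \qed

\subsection{The first open leaf}\label{sub_first}

Put $m_N=\frac32\log N$. Let $y>0$ and $y_N\to y$. Consider the tree of depth $N$
in which a vertex $v$ has \emph{position} $y_N+U(v)$ and \emph{height}
$y_N+U(v)-m_N$. As before, a leaf is open if its height is at most $0$. The
\emph{$j$-block} of a leaf is the subtree of depth $j$ that contains it.

Let $\mathcal O$ be the event that there is an open leaf, and let $v^*$ be the
leftmost one. Let $\mathcal S_j$ be the event that two different $j$-blocks
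contain open leaves. For a leaf $v$, the \emph{ancestry} $\omega_j(v)$ consists of
the heights $x_0,\dots,x_j$ of $v$ and its $j$ nearest ancestors, together with
the place of $v$ in its $j$-block. Under $\nn$, we write $\omega_j$ for the
ancestry of leaf $0$. Let $\mathcal M_j$ be the set of Borel functions of
$\omega_j$, with values in $[0,1]$, that do not increase when one positive number
is added to all of $x_0,\dots,x_j$.

\begin{proposition}\label{pr_first}
We have $0<\rho<\infty$, and $\pp$-a.s.\ only finitely many leaves are open.
Moreover, for every $\delta>0$ and every sufficiently large $j$, there is $y_0$
such that for all $y\ge y_0$ and all sequences $y_N\to y$,
\begin{gather}
\limsup_{N\to\infty}P(\mathcal S_j)\le\delta ye^{-y},\label{first1}\\
\limsup_{N\to\infty}\sup_{F\in\mathcal M_j}
\big|\E[F(\omega_j(v^*));\mathcal O]-\rho ye^{-y}\,\pp[F(\omega_j)]\big|
\le\delta ye^{-y}.\label{first2}
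\end{gather}
\end{proposition}

Call a leaf \emph{$L$-good} if the positions along its ancestral line are at
least $0$ in all generations, and at least $m_N-L$ in the generations
$i\ge N/2$. We quote five results from \cite{Aidekon}. In the numbering of the
arXiv version they are (2.1), Corollary 3.5, Lemma 3.3 (summed over levels)
together with the display before Corollary 3.5, (2.9), and Lemma 2.3. The
constant in (A5) is rewritten by means of \cite[Lemma 2.1]{AS}. Under $P_x$ the
walk $T$ starts at $x$.
\begin{itemize}
\item[(A1)] For $F\ge0$, the expected sum over all leaves of $F$, evaluated at the
positions along the ancestral line, is
$\E_{y_N}[e^{T_N-y_N}F(T_0,\dots,T_N)]$.
\item[(A2)] $P(x+\min_{|v|=r}U(v)\le m_r)\le C(1+x^+)e^{-x}$ for $r\ge1$ and
$x\in\mathbb R$.
\item[(A3)] The probability $\epsilon_L$ that some open leaf is not $L$-good is
at most $e^{-y_N}(1+C(1+y_N)e^{-cL})$, for a constant $c>0$.
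\item[(A4)] For $x,a,z\ge0$ and $r\ge1$,
\[
P_x\Big(\min_{i\le r}T_i\ge0,\ \min_{3r/4\le i\le r}T_i\ge a,\ T_r\le a+z\Big)
\le C(1+x)(1+z)^2r^{-3/2}.
\]
\item[(A5)] If $\alpha_r\to1/2$ and $z\ge0$, then uniformly in
$0\le a\le2\log r$,
\[
r^{3/2}P_0\Big(\min_{i\le r}T_i\ge0,\ \min_{\alpha_rr\le i\le r}T_i\ge a,\
T_r\le a+z\Big)\to c_*R_+(0)\int_0^zR_-(x)dx .
\]
\end{itemize}

\begin{proof}[Proof of Proposition \ref{pr_first}]
Throughout, $N$ is large in terms of $y$, $L$ and $r$.

\emph{Step 1: open leaves are close relatives.} Let $D_r$ be the expected number
of $L$-good open leaves that have an open leaf outside their $r$-block. We claim
that
\begin{equation}\label{Dr}
\limsup_ND_r\le C_Le^{-y}\big(1+(1+y)r^{-1/3}\big).
\end{equation}
Condition on the positions $T_0,\dots,T_N$ along the line of an $L$-good leaf.
Consider the subtree that branches off this line at generation $i$. The
probability that it contains an open leaf is bounded by (A2), with depth $N-i$
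and $x=T_i-m_N+m_{N-i}$.

If $i\ge N/2$, then $x\ge m_{N-i}-L$. The sum of the probabilities over such $i$
with $N-i>r$ is at most
\begin{equation}\label{far}
Ce^L\sum_{k>r}(1+\log k)k^{-3/2}\le Ce^Lr^{-1/3}.
\end{equation}
If $i<N/2$, then $x\ge T_i-2$, so the probability is at most
$C(1+T_i)e^{-T_i}$.

Now apply (A1), in which the weight of an open leaf is at most
$N^{3/2}e^{-y_N}$. Use (A4) from time $0$ for the first group of terms, and from
time $i$ for the second. This gives
\[
D_r\le C_Le^{-y_N}\Big((1+y_N)r^{-1/3}
+\E_{y_N}\sum_{i\ge0}(1+T_i)^2e^{-T_i}1_{\{\min_{k\le i}T_k\ge0\}}\Big).
\]
By the strong Markov property and (A4) with $a=0$, the walk killed below zero
visits $[k,k+1]$ at most $C(k+2)^3$ times on average, from any starting point. So
the last expectation is bounded uniformly in $y_N$, and \eqref{Dr} follows.

Under $\nn_L$ all the $x_i$ are at least $-L$. Hence \eqref{far} also bounds the
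conditional probability, given $(x_i,J_i)_{i\ge0}$, of an open leaf outside
$J_r$. It follows that $\nn$-a.e.\ only finitely many leaves are open. Choose $r$
so that this bound is less than $1$ for $L=1$. The coins make $0$ the leftmost
point of $J_r$ with probability $2^{-r}$. Thus $\rho\ge\nn_1(\mathcal E)>0$.

\emph{Step 2: a local limit.} Let $r\ge j$ and $F\in\mathcal M_j$. Let
$\mathcal N_r(F)$ be the expected sum of $F(\omega_j(v))$ over the $L$-good leaves
$v$ that are the leftmost open leaf of their own $r$-block. Let $\mathcal E_r$ be
the event that $0$ is the leftmost open leaf of $J_r$. We claim that
\begin{equation}\label{loc}
\mathcal N_r(F)\to R_+(y)e^{-y}\,\nn_L[F(\omega_j);\mathcal E_r]
\quad\text{uniformly in }F\in\mathcal M_j .
\end{equation}

Let $\pi(\omega_r)$ be the conditional probability, given the ancestry of a leaf,
that no leaf to its left in its $r$-block is open. The law of the ancestral line
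is the same for all leaves. So (A1) gives
$\mathcal N_r(F)=e^{-y_N}\int f\,d\nu_N$, where
\begin{align*}
\nu_N(dx)&=N^{3/2}P_{y_N}\Big(T_{N-r}-m_N\in dx,\ \min_{i\le N-r}T_i\ge0,\\
&\hspace{45mm}\min_{N/2\le i\le N-r}T_i\ge m_N-L\Big),\\
f(x)&=\E\big[(e^{x_0}\wedge1)\,1_{\{x_0\le0\}}\,1_{\{\min_{i\le r}x_i\ge-L\}}\,
F(\omega_j)\,\pi(\omega_r)\big].
\end{align*}
In the definition of $f$ we have $x_i=x+T_{r-i}$ with $T_0=0$, and the place of
the leaf in its $r$-block is uniform and independent of $T$. For fixed steps and
a fixed place, the integrand is a product of five monotone functions of $x$ with
values in $[0,1]$. Hence, for every $F\in\mathcal M_j$,
\begin{equation}\label{BV}
f\text{ has total variation at most }5,\qquad 0\le f(x)\le P_0(T_r\le-x).
\end{equation}

To find the limit of $\nu_N$, split the walk at the time $i$ of its minimum. Since
$m_N-L>y_N$, we have $i<N/2$. This time is zero or a strict descending ladder
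time, and $T_i\ge0$. For fixed $i$, (A5) applies to the rest of the walk, with
$a=m_N-L-T_i$. By (A4), the contribution of the rest of the walk is bounded
uniformly in $i<N/2$. The expected number of such ladder times is
$R_+(y_N)/R_+(0)$, and the step law has no atoms. Dominated convergence in $i$
therefore yields
\[
\nu_N([-L,x])\to c_*R_+(y)\int_{-L}^xR_-(z+L)\,dz,\qquad x\ge-L .
\]
The convergence is locally uniform, because the left side is monotone and the
limit is continuous. Also $\nu_N([-L,x])\le C(1+y_N)(1+x+L)^2$ by (A4). Use
\eqref{BV}, with integration by parts on bounded intervals and the exponential
decay of $P_0(T_r\le-x)$ outside them. We obtain
\[
\int f\,d\nu_N\to c_*R_+(y)\int_{-L}^\infty f(x)R_-(x+L)\,dx
\]
uniformly in $F$. Finally, take $x_0=x+T_r$ as the variable of integration and
reverse the order of the steps. By \eqref{nL}, the right side becomes
$R_+(y)\nn_L[F\pi]=R_+(y)\nn_L[F;\mathcal E_r]$. This proves \eqref{loc}.

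\emph{Step 3: conclusion.} The leaf $v^*$ is counted in $\mathcal N_r(F)$ if it is
$L$-good. Every other leaf counted there is also counted in $D_r$. Thus
\begin{equation}\label{acc}
|\E[F(\omega_j(v^*));\mathcal O]-\mathcal N_r(F)|\le\epsilon_L+D_r,\qquad
P(\mathcal S_j)\le\epsilon_L+D_j .
\end{equation}
Take $F=1$ and bound $P(\mathcal O)$ by (A2). Divide by $ye^{-y}$, and let $N$,
$y$ and $r$ tend to infinity in this order. We get $\nn_L(\mathcal E)\le C$ with
$C$ independent of $L$. So $\rho<\infty$. Next,
\[
|\nn_L[F;\mathcal E_r]-\rho\,\pp[F]|\le
\nn_L(\mathcal E_r\setminus\mathcal E)+\rho-\nn_L(\mathcal E),
\]
and $\mathcal E_r\downarrow\mathcal E$. Choose $L$ large, then $j$ and $r\ge j$
large, and then $y_0$ large. Now \eqref{first1} and \eqref{first2} follow from
(A3), \eqref{Dr}, \eqref{loc} and \eqref{acc}.
\end{proof}

\subsection{Proof of Theorem \ref{th_main}(ii)}

By \eqref{kappa}, the liquidity of the period $v$ is
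$\kappa^{-q}e^{-\beta(U(v)-m_N)}$. For $1<\beta'<\beta$ we have
$\sum_{\lambda_l<\varepsilon}\lambda_l\le
\varepsilon^{1-\beta'/\beta}\sum_l\lambda_l^{\beta'/\beta}$. Hence (K3) gives
\begin{equation}\label{small}
\lim_{\varepsilon\downarrow0}\sup_n
P\Big(\sum_{l:\,\lambda_l<\varepsilon}\lambda_l>\delta\Big)=0,\qquad\delta>0 .
\end{equation}
Let $V^{n,\varepsilon}$ be the value when sales are allowed only if
$\lambda_l\ge\varepsilon$. By Lemma \ref{lem_del} and \eqref{small},
$V^{n,\varepsilon}\uparrow V^n$ as $\varepsilon\downarrow0$, uniformly in $n$. It
therefore suffices to prove, for fixed $\varepsilon$, that
\begin{equation}\label{goal}
\lim_{n\to\infty}V^{n,\varepsilon}=V^{{\rm b},\varepsilon}.
\end{equation}

We introduce an intermediate model. Let $v_1,\dots,v_{2^k}$ be the intervals of
generation $k$, from left to right. Put
\[
z_i=U(v_i)^+e^{-U(v_i)},\qquad \pi_i=1-e^{-\rho_\varepsilon z_i}.
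\]
Given $\mathcal F_1$, a burst occurs at time $t_{v_i}$ with probability $\pi_i$,
independently for different $i$. Only its rounds $l\in J_j$, $l\ge0$, are played.
Let $\tilde V^{k,j}$ be the value of this problem, which has finitely many steps.
The next two propositions imply \eqref{goal}.

\begin{proposition}\label{pr_A}
$\lim_{j\to\infty}\limsup_{k\to\infty}\limsup_{n\to\infty}
|V^{n,\varepsilon}-\tilde V^{k,j}|=0$.
\end{proposition}

\begin{proposition}\label{pr_B}
$\lim_{j\to\infty}\limsup_{k\to\infty}
|\tilde V^{k,j}-V^{{\rm b},\varepsilon}|=0$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{pr_A}]
\emph{Step 1: continuation values.} Let $\mathcal K$ be the set of continuous
non-decreasing functions
$f:[0,\infty)\times[0,\Phi_0]\times(0,\infty)\to[0,1]$ such that
\begin{equation}\label{K}
f(e^aw,\varphi,e^as)\le f(w,\varphi,s)+C_0a,\qquad a\ge0 .
\end{equation}
We write $\|\cdot\|$ for the supremum norm. We claim that all continuation values
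in the two models belong to $\mathcal K$, for a constant $C_0$ depending only on
$u$, $b$ and $\sigma$.

Continuity and monotonicity are preserved by the diffusion semigroup, by taking
expectations, and by the operator
\[
\mathcal T_\lambda f(w,\varphi,s)=\sup_{0\le\psi\le\varphi}
\E\big[f\big(w+\psi se^{-\eta\psi^p\lambda^{1-p}},\ \varphi-\psi,\
se^{-\eta\psi^p\lambda^{1-p}}\big)\big].
\]
To check \eqref{K}, use the same strategy from the two initial states. Gronwall's
inequality gives $\E[\sup_t|Y_t-Y'_t|]\le Ca$. The terminal cash and price change
by factors of at most $\exp(a+\sup_t|Y_t-Y_t'|)$. By \eqref{red}, $u$ itself
satisfies an inequality of the form \eqref{K}. The claim follows.

Let $\mathcal Q_if$ and $\tilde{\mathcal Q}_if$ be the values, in the two models,
of trading during $v_i$ with reward $f$ at its right end. These operators depend
on the weights of generations up to $k$ only through $U(v_i)$. Let $\mathcal U_i$
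be generated by the $M_v$ with $|v|\le k$ and $t_v\le t_{v_i}$, and let
$\mathcal U_0$ be trivial. The weights below different $v_i$ are independent. So
backward induction gives $V^{n,\varepsilon}=f_0(0,\varphi,s)$, where
\begin{equation}\label{rec}
f_{2^k}=u,\qquad f_{i-1}=\E[\mathcal Q_if_i\mid\mathcal U_{i-1}] .
\end{equation}
Likewise $\tilde V^{k,j}=\tilde f_0(0,\varphi,s)$, where the $\tilde f_i$ are
defined by \eqref{rec} with $\tilde{\mathcal Q}_i$.

\emph{Step 2: one interval.} Condition on $U(v_i)$, and define $a_\varepsilon$ by
$e^{a_\varepsilon}=\kappa^{-\theta_c}\varepsilon^{-1/\beta}$. The liquidity of a
period $v$ is $\varepsilon e^{-\beta H}$ with $H=U(v)-m_N-a_\varepsilon$. Thus the
tree below $v_i$ is that of Section \ref{sub_first}, with depth $N-k$ and root
position
\[
U(v_i)-a_\varepsilon-(m_N-m_{N-k})\to y:=U(v_i)-a_\varepsilon .
\]
Sales are allowed exactly at its open leaves. Note that
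\begin{equation}\label{rate}
\rho ye^{-y}=\rho_\varepsilon z_i\big(1-a_\varepsilon/U(v_i)\big)
\quad\text{if }U(v_i)>0 .
\end{equation}

Let $f\in\mathcal K$, and let $\mathcal P$ be the diffusion semigroup at time
$2^{-k}$. By \eqref{K} and monotonicity, $\|\mathcal Pf-f\|\le C2^{-k/2}$. Let
$Q^\omega f$ be the value of playing the rounds $l\in J_j$, $l\ge0$, with reward
$f$, given $\omega_j=\omega$. Conditioning on $\mathcal E$ does not affect the
subtrees to the right of leaf $0$, given its ancestry. Also $Q^\omega$ is a
contraction. Hence
\begin{equation}\label{Qt}
\begin{split}
\tilde{\mathcal Q}_if&=(1-\pi_i)\mathcal Pf+\pi_i\,\pp[Q^{\omega_j}\mathcal Pf]\\
&=(1-\pi_i)\mathcal Pf+\pi_i\,\pp[Q^{\omega_j}f]+O(\pi_i2^{-k/2}).
\end{split}
\end{equation}
Here and below, the error terms are uniform in $f$ and in the state.

For the original model we claim that
\begin{equation}\label{Q}
\mathcal Q_if=P(\mathcal O^c)\mathcal Pf+\E[Q^{\omega_j(v^*)}f;\mathcal O]
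+O\big(2^{-k/2}P(\mathcal O)+P(\mathcal S_j)\big).
\end{equation}
On $\mathcal O^c$ no sale is possible. Since $B$ is independent of the cascade,
this event contributes $P(\mathcal O^c)\mathcal Pf$ for every strategy. On
$\mathcal O$ we make two changes.

First, we keep the sales but replace the increments of $Y$ over $v_i$ by zero.
This multiplies cash and price by factors whose logarithms are bounded by the
oscillation of $Y$ on $v_i$. Given the cascade, that oscillation has mean at most
$C2^{-k/2}$. By \eqref{K}, the expected reward changes by at most
$C2^{-k/2}P(\mathcal O)$.

Second, we cancel all sales outside the $j$-block of $v^*$. This changes the
expected reward by at most $P(\mathcal S_j)$.

The period $v^*$ is a stopping time for the trader. So the weights not yet
revealed at $v^*$ are independent copies of $M$. After the two changes, her
optimal conditional reward at $v^*$ is therefore $Q^{\omega_j(v^*)}f$. This
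proves \eqref{Q}.

For non-decreasing $f$, the function $\mathcal T_\lambda f$ is non-decreasing in
$\lambda$ and is at least $f$. Raising all heights lowers every liquidity and may
close some rounds. Hence, at each fixed state, $\omega\mapsto Q^\omega f$ belongs
to $\mathcal M_j$. Apply Proposition \ref{pr_first} to this function and to
$F=1$, and put
\[
d_i=\sup_{f\in\mathcal K}\|\mathcal Q_if-\tilde{\mathcal Q}_if\|.
\]
Combining \eqref{rate}--\eqref{Q} with $\pi_i=\rho_\varepsilon z_i+O(z_i^2)$, we
obtain the following. For every $\delta>0$ and all large $j$, there is $y_1$ such
that
\begin{equation}\label{di}
\limsup_{N\to\infty}d_i\le C_\varepsilon(\delta+2^{-k/2})z_i
\quad\text{whenever }U(v_i)\ge y_1 .
\end{equation}
The constant $C_\varepsilon$ does not depend on $\delta$, $j$ or $k$.

\emph{Step 3: adding the errors.} The variable $d_i$ is
$\mathcal U_i$-measurable. By \eqref{rec} and the contraction property,
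\[
\|f_{i-1}-\tilde f_{i-1}\|\le
\E\big[1\wedge(d_i+\|f_i-\tilde f_i\|)\bigm|\mathcal U_{i-1}\big].
\]
Iterate this up to the first $i$ with $d_1+\dots+d_i>\sqrt\delta$, and use the
bound $1$ at that index. We get
\[
|V^{n,\varepsilon}-\tilde V^{k,j}|\le
\sqrt\delta+P\Big(\sum_id_i>\sqrt\delta\Big).
\]
By (K2), $\min_iU(v_i)\to\infty$ and $\sum_iz_i\to Z_1$ in probability. So
\eqref{di} and Fatou's lemma give, for all large $j$,
\[
\limsup_k\limsup_n|V^{n,\varepsilon}-\tilde V^{k,j}|\le
\sqrt\delta+P(2C_\varepsilon\sqrt\delta\,Z_1>1).
\]
Letting $\delta\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr_B}]
Let $V[A]$ be the value of the burst problem with $Z$ replaced by a
non-decreasing, right-continuous, adapted process $A$. Simultaneous bursts are
played in order. Thus $V[Z]=V^{{\rm b},\varepsilon}$.

The intermediate model is obtained from the problem with clock $Z^k$ by keeping
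only the first burst at each time $t_{v_i}$, and only its rounds in $J_j$. The
discarded data do not help to predict what is kept. So
$|V[Z^k]-\tilde V^{k,j}|$ is at most the probability that an open round is
discarded. This is bounded by
\[
\E\Big[1\wedge\rho_\varepsilon^2\sum_iz_i^2\Big]
+\E\big[1\wedge\rho_\varepsilon Z^k_1\,
\pp(\text{some open leaf lies outside }J_j)\big].
\]
By (K2) and Proposition \ref{pr_first}, the bound tends to zero as $k\to\infty$
and then $j\to\infty$.

It remains to show that $V[Z^k]\to V[Z]$. Choose $\delta_k\downarrow0$ so that
$\Omega_k=\{\sup_t|Z^k_t-Z_t|\le\delta_k\}$ has probability tending to one. Let
$(A,A')$ be either $(Z,Z^k)$ or $(Z^k,Z)$. Given a strategy for the clock $A$, we
construct one for the clock $A'$.

Let $e_m'$ be the Poisson points of the second trader and $\tau'_m$ her burst
times. If $e_1'\le\delta_k$, she does not trade. This has probability at most
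$\rho_\varepsilon\delta_k$. Conditionally on $e'_1>\delta_k$, the points
$e_m=e_m'-\delta_k$ form a Poisson process of the same rate. She runs the given
strategy on these points, with the same marks, and so obtains burst times
$\tau_m$ and sales $\psi_{m,l}$. In her own $m$th burst she sells
$\psi_{m,l}1_{\{\tau_m\le\tau'_m\}}$. This strategy is admissible.

On $\Omega_k$, if $e'_m\le A'_1$, then
$A_{\tau'_m}\ge e'_m-\delta_k=e_m$. Hence $\tau_m\le\tau'_m$, and moreover
$Z_{\tau'_m}-Z_{\tau_m}\le3\delta_k$. She misses a burst only if some $e_m$ lies
in $(A'_1-\delta_k,A_1]$, an interval of length at most $2\delta_k$. So, with
probability tending to one, the two traders make the same sales in the same order
and suffer the same MI. Since $Z^{-1}$ is uniformly continuous, the largest delay
$\tau'_m-\tau_m$ tends to zero in probability.

The schedules are uniformly bounded, because
$G_1\le\eta^*\Phi_0^p\varepsilon^{1-p}$. Thus, on the event just described,
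$\Delta_1=0$ and $\int_0^1\Delta_tdt$ is at most a constant times the largest
delay. Lemma \ref{lem_stab}, applied to nearly optimal strategies, gives
$\limsup_k(V[A]-V[A'])\le0$. Using both choices of $(A,A')$, we conclude that
$V[Z^k]\to V[Z]$.
\end{proof}

\subsection{Proofs of Theorems \ref{th_scale} and \ref{th_where}}

\begin{proof}[Proof of Theorem \ref{th_scale}]
If $\kappa_n=\kappa_n^*$, the total liquidity of each fixed dyadic interval is
tight in $(0,\infty)$. This follows from (K1), or from (K3) applied to the
subtree below that interval. For general $\kappa_n$, all liquidities are
multiplied by $(\kappa_n^*/\kappa_n)^q$.

If $\kappa_n/\kappa_n^*\to\infty$, then $\Lambda^n_1\to0$ in probability. Lemma
\ref{lem_del}, with $I$ the set of all periods, gives $V^n\to V^{\rm hold}$.

Suppose that $\kappa_n/\kappa^*_n\to0$. By comparison, deleting MI does not lower
the utility of a discrete strategy. Spread each sale uniformly over its period
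and apply Lemma \ref{lem_stab}. This gives $\limsup V^n\le V^{\rm free}$.

Conversely, let $\zeta$ be admissible for $V^{\rm free}$. Let $k_n\to\infty$ and
$\delta_n\to0$ so slowly that, with probability tending to one, every interval of
generation $k_n$ has liquidity at least $\Phi_0/\delta_n$. In each such interval,
the trader aims to sell the amount that $\zeta$ sold in the preceding one. She
sells $\delta_n\lambda_l$ per period, or the remainder if it is smaller, until
this amount is reached. Then $G_1\le\eta^*\Phi_0\delta_n^{p-1}$. With probability
tending to one,
$\sup_t|\Theta_t-\int_0^t\zeta_rdr|\le2^{1-k_n}\sup\zeta$. Lemma \ref{lem_stab}
gives $\liminf V^n\ge V^{\rm free}$.

Finally, let $u(w,\varphi,s)=w$, $b=-\sigma^2/2$ and $\kappa_n=\kappa\kappa_n^*$.
Then $e^Y$ is a $(\mathcal G_t)$-martingale. The expected proceeds equal
$s\,\E[e^{Y_1}\Pi_1]$, and $\E[e^{Y_1}\mid\mathcal G_0]=1$. Selling $\lambda_l$ in
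each period until the holdings are exhausted gives
\[
\Pi_1\ge e^{-\eta^*\varphi}(\varphi\wedge\Lambda^n_1).
\]
For an arbitrary strategy, H\"older's inequality gives
$G_t\ge\eta_*\Theta_t^p(\Lambda^n_1)^{1-p}$. Considering the first period in
which $\Theta\ge\varphi/2$, if there is one, we get
\[
\Pi_1\le\frac\varphi2\Big(1+\exp\big(-\eta_*(\varphi/2)^p
(\Lambda^n_1)^{1-p}\big)\Big).
\]
Both bounds are $\mathcal G_0$-measurable, and $\Lambda^n_1$ is tight in
$(0,\infty)$. This proves the strict inequalities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_where}]
By \eqref{del}, it suffices to prove each assertion with $\sum_{l\in I}\lambda_l$
in place of $\mathcal W_n(I)$.

(i) The first assertion follows from (K1). Call a period typical if
$n^{-d-\delta/2}\le\lambda_l\le n^{-d+\delta/2}$. Under the law of $M$ tilted by
$M^{-q}$, the variable $-q\log M-\chi(q)$ has mean $-d\log2$. Up to a term
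$O(1+\log N)$, $\log\lambda_l$ is a sum of $N$ such variables. The expected total
liquidity of the atypical periods is therefore at most $C\sqrt N$ times a
large deviation probability for this sum under the tilted law. By Cram\'er's
bound it tends to zero. There are at most $\Lambda^n_1n^{d+\delta/2}$ typical
periods, and any $n^{d-\delta}$ of them have total liquidity at most
$n^{-\delta/2}$. The other two assertions follow.

(ii) At most $\Lambda^n_1/\varepsilon$ periods have liquidity at least
$\varepsilon$. The assertion follows from \eqref{small} and the tightness of
$\Lambda^n_1$.
\end{proof}

\section{Concluding Remarks}\label{sec_end}

We have found the continuous-time limit of the execution problem of \cite{IK}
for power MI whose forecastable part is a multiplicative cascade. The limit is
governed by the periods in which MI is unusually small, whereas the cumulated
noise is governed by those in which it is large. For $\beta<1$ the trader has
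about $n^d$ useful periods, and convexity makes her spread the order over them.
For $\beta>1$ she has a bounded number, and she trades in blocks.

Our proof for $\beta>1$ uses the tree structure and the observability of the
cascade factors. We have not treated this phase for stationary log-correlated
noise, nor the case in which the factors must be estimated from past values of
MI. The Hamilton--Jacobi--Bellman theory of the two limit problems also remains
to be developed.

\end{document}
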